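# A Randomized EPTAS for Potts, Ising and Related Energies in Planar Graphs with a Fixed Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized efficient polynomial-time approximation scheme for minimizing Potts energies on planar graphs, with any fixed number $L$ of labels and arbitrary nonnegative edge weights and unary costs. The exponent of the input size is an absolute constant, independent of both $L$ and the precision. The scheme applies to every nonnegative pairwise energy in which each edge table has at most one zero per row and column, and has positive entries within a fixed ratio of one another. This includes metric labeling for every fixed metric, the frustration of an Ising spin glass in a field, and the minimization version of Unique Games over a fixed alphabet. When $L$ is unbounded, the Potts case has no efficient scheme under standard parameterized complexity assumptions.

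## 1 Introduction

In computer vision and statistical physics, a most probable assignment of a pairwise Markov Random Field is usually found by minimizing an energy. One part of the energy measures how badly each label fits the data. The other penalizes neighboring labels that do not fit together.

> **Energy Minimization**
>
> **Instance:** a graph $G=(V,E)$, a label set $[L]$ with $L\ge2$, unary costs $c_v:[L]\to\mathbb Z_{\ge0}$, and edge tables $c_{uv}:[L]^2\to\mathbb Z_{\ge0}$.
>
> **Solution:** a labeling $x\in[L]^V$.
>
> **Minimize:** $\displaystyle \mathcal E(x)=\sum_{v\in V}c_v(x_v)+\sum_{uv\in E}c_{uv}(x_u,x_v).$

We write $n=|V|$, $N$ for the bit length of the instance, and $\mathrm{OPT}$ for the minimum energy. We may assume that $G$ is connected. Logarithms are binary.

Fox-Epstein, Levin and Meierfrankenfeld [13] gave a PTAS for *maximizing* a sum of nonnegative terms on a planar graph. They also showed that, unless P = NP, minimization cannot be approximated within any factor. They closed by asking about two special cases: two labels without submodularity, and more labels with submodularity. The standard examples are, respectively, the Ising spin glass and the Potts model. Both satisfy the following condition.

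**Definition 1.** Let $\Phi\ge1$ be an integer. An instance is *$\Phi$-matching* if, in each edge table,

1. no row or column contains two zeros, and
2. the largest entry is at most $\Phi$ times the smallest positive entry.

Different edges may have unrelated tables of very different magnitudes. Neither condition can simply be dropped. The 3-coloring instances of [13] have $\Phi=1$ and two zeros per row. Replacing their zeros by ones, and their ones by a huge number, gives inapproximable instances with no zeros.

An approximation scheme is *efficient* (an EPTAS) if it runs in time $f(\varepsilon)N^{O(1)}$. Our main result is the following.

**Theorem 1.** *Given a $\Phi$-matching instance on a planar graph and $0<\varepsilon\le1/2$, put $\kappa=\Phi/\varepsilon$. A randomized algorithm finds a labeling of energy at most $(1+\varepsilon)\mathrm{OPT}$, with probability at least $1-2^{-N}$, in time*
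$$2^{O(\kappa^4)}\cdot L^{O(\kappa\log(\kappa\log L))}\cdot N^{O(1)}.$$
*All hidden constants are absolute.*

**Corollary 1.** *On planar graphs, with arbitrary nonnegative edge weights and unary costs, each of the following has a randomized EPTAS:*

- *the Potts model, $c_{uv}(a,b)=w_{uv}[a\ne b]$, with a fixed number of labels;*
- *the model $c_{uv}(a,b)=w_{uv}\,d(a,b)$, for any fixed nonnegative table $d$ that vanishes exactly on the diagonal, such as a metric or a truncated quadratic;*
- *minimizing the weight of unsatisfied bonds and fields in an Ising spin glass;*
- *minimizing the weight of violated constraints in Unique Games over a fixed alphabet.*

The dependence on $L$ cannot be reduced to a fixed polynomial.

**Theorem 2.** *If $L$ is part of the input, the Potts model with unit edge weights on planar graphs has no EPTAS unless* FPT = W[1]. *Under the Exponential Time Hypothesis it has no scheme running in time $f(\varepsilon)N^{o(1/\sqrt\varepsilon)}$. The randomized versions of these assumptions exclude randomized schemes.*

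### 1.1 Outline

Section 2 discusses earlier work. Section 3 constructs separators along which an optimal labeling has a short approximate description. Section 4 uses them in a dynamic program and proves Theorem 1. Section 5 lists open questions. Theorem 2 is proved in the appendix.

## 2 Prior Work

In general graphs the Potts model has a 2-approximation, by expansion moves [8] or by linear programming [16]. Truncated linear costs have a $(2+\sqrt2)$-approximation [10]. Li, Shekhovtsov and Huber [18] survey these results and strengthen the hardness of unrestricted planar energies.

Planar Multiway Cut is the Potts model in which unary costs only fix the labels of distinct terminals. Bateni, Hajiaghayi, Klein and Mathieu [7] gave a PTAS for it by showing that the cut can be moved into a light subgraph of the dual. Arbitrary unary costs obstruct that approach, since moving a boundary past one vertex can be arbitrarily expensive.

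The planar Ising model in a field is NP-hard [5]. Bansal, Bravyi and Terhal [4] approximate its ground state energy with error proportional to the total weight of the interactions. That guarantee, like others obtained from Baker's technique [3], says little when the frustration is small. Alev and Lau [1] give approximation algorithms for the minimization version of Unique Games in minor-free graphs, including a constant factor for Min-Uncut.

The closest work is Le's recent embedding of planar graphs into treewidth $O(\log n/\varepsilon)$ with expected distortion $1+\varepsilon$ [17]. Combined with Räcke's duality between distances and capacities [20], it yields a scheme for the Potts model with running time $N^{O(\log L/\varepsilon)}$. We have not seen this consequence stated, but we regard it as the bound to beat. Le's treewidth bound is optimal, so enumerating all labelings of the bags of such an embedding cannot give an EPTAS. To our knowledge, no EPTAS was known even for three-label Potts energies.

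We use many more separator positions than Le does, about $2^{\sqrt{\log n\log\log n}}$ for fixed $\varepsilon$ and $\Phi$. However, they lie on a constant number of paths, along which the optimum violates only $O(\log\log n)$ edges. The labels at these positions can therefore be described with $o(\log n)$ bits.

Several ingredients are borrowed. From [17] we take the rooted path separator and the plan of cutting around paths by a minimax argument. Our collars use region growing [14]. Bounding how often a solution crosses a separator goes back to Arora [2]. Letting a dynamic program choose among several random decompositions appears in [6, 11].

## 3 Separators with Few Violated Edges

### 3.1 Notation and tools

Most of the paper proves the following improvement step.

**Proposition 1.** *Let $1/\varepsilon\ge4$ be an integer. Given a planar $\Phi$-matching instance and any labeling $g$, one can compute, within the time bound of Theorem 1, a labeling whose energy is at most $\mathrm{OPT}+200\,\varepsilon\,\mathcal E(g)$ with probability at least $1/2$.*

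Assume $\mathcal E(g)>0$, and fix an optimal labeling $x^*$. Let $w_e\ge1$ be the largest entry of $c_e$. Call $e$ *violated* if it has positive cost under $x^*$, and let $\ell^*$ be the indicator vector of the violated edges.

For $S\subseteq X\subseteq V$, let $\delta_XS$ be the set of edges between $S$ and $X\setminus S$. For a vector $\ell$ of edge lengths, put
$$m_\ell(X)=\sum_{e\in E(G[X])}w_e\ell_e,\qquad m_\ell(S;X)=\sum_{e\in E(G[X]),\ e\cap S\ne\emptyset}w_e\ell_e .$$
We abbreviate $m_{\ell^*}$ to $m^*$. Thus $m^*(V)\le A_0:=\Phi\,\mathcal E(g)$.

By Definition 1, each edge has a permutation $\pi_{uv}=\pi_{vu}^{-1}$ of $[L]$ such that $c_{uv}(a,b)=0$ implies $b=\pi_{uv}(a)$. Write $\pi_P$ for the composition of these permutations along a path $P$. If $P$ runs from $p$ to $u$ and has no violated edge, then $x^*_u=\pi_P(x^*_p)$.

A *rooted path* in a rooted forest joins a vertex to its root.

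**Lemma 1** (Le [17, Lemma 3]). *Let a planar graph have nonnegative vertex weights and a rooted spanning forest with $s$ trees. There are $O(\sqrt s)$ rooted paths whose removal leaves components of at most half the total weight.*

Fix absolute constants $M$ and $q$ such that two applications of Lemma 1 with $s\le M$ use at most $q$ paths in all, and $M/2+3q\le M$. This is possible because $q=O(\sqrt M)$. The paths can be found in polynomial time by exhaustive search.

The next lemma is a standard use of the ellipsoid method; compare [9].

**Lemma 2.** *Let $\Lambda$ be a nonempty rational polytope with a polynomial-time separation oracle, and let $\theta>0$. Let each object $\omega$ of a finite family have a rational vector $a_\omega$. Assume that $\theta$, these vectors and the inequalities defining $\Lambda$ each have polynomial encoding length. Suppose an oracle, given a rational $\ell\in\Lambda$, returns $\omega$ with $\langle a_\omega,\ell\rangle\le\theta$. Then, in polynomial time and with polynomially many oracle calls, one can find a distribution on returned objects such that $\mathbb E\langle a_\omega,\ell\rangle\le2\theta$ for all $\ell\in\Lambda$.*

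*Proof.* The polytope $\{\ell\in\Lambda:\langle a_\omega,\ell\rangle\ge2\theta\text{ for all }\omega\}$ is empty and has a separation oracle. The ellipsoid method [15] certifies emptiness using polynomially many objects. By the minimax theorem, some distribution on those objects has the required property. We find one by a second use of the ellipsoid method, separating by linear optimization over $\Lambda$. ∎

The remaining parameters are as follows. Put $z=\Phi(1+\log n)/\varepsilon$, and let $1/\eta$ be the least power of two that is at least $z$. Set
$$k=2+1/\varepsilon,\qquad K=\Phi k,\qquad R=K\lceil\log(K/\eta)\rceil,\qquad J=8q(R+1),$$
$$\sigma=2^{\lceil\sqrt{z\log(2/\eta)}\rceil},\qquad \gamma=\frac{\log(2/\eta)}{\log\sigma}.$$
Since $z\ge4$, we have $\log(2/\eta)\le\log(4z)\le z$. Hence
$$\gamma\le1,\qquad \eta(1+\log n)\le\frac\varepsilon\Phi,\qquad \gamma\,\frac{\log n}{\log\sigma}\le\frac\varepsilon\Phi. \tag{1}$$

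### 3.2 Pieces

We do not know which edges are violated. However, on any set $S$, the optimum cannot cost more than $g$ does plus the weight of the boundary of $S$. We therefore begin by cutting off the sets on which $g$ is expensive relative to the boundary, much as in an expander decomposition.

Let $\mu(v)$ be the cost under $g$ of $v$ and its incident edges. Extend $\mu$ additively to sets, so that $\mu(V)\le2\mathcal E(g)$.

**Lemma 3.** *In polynomial time we can partition $V$ into connected pieces $W$, each with a nonempty subset $\partial W$, such that:*

1. *the graph $W^+$, obtained from $G[W]$ by adding one vertex adjacent to $\partial W$, is planar;*
2. *the edges between pieces have total weight at most $2\varepsilon\mathcal E(g)$;*
3. *every $S\subseteq W\setminus\partial W$ satisfies*
$$\mu(S)+w(\delta_VS)\le k\,w(\delta_WS)\qquad\text{and}\qquad m^*(S;W)\le K\,w(\delta_WS). \tag{2}$$

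*Proof.* Fix a vertex $r$. We maintain a connected set $U\ni r$ of unassigned vertices, initially $V$. Call $S\subseteq U$ *sparse* if
$$\mu(S)+w(\text{edges from }S\text{ to }V\setminus U)>(k-1)\,w(\delta_US).$$
One minimum cut computation finds a sparse subset of a given set, if there is one.

A round starts with $W=U$ and $\partial W=\{r\}$. While there is a sparse set $S\subseteq W\setminus\partial W$, let $U'$ be the component of $G[U\setminus S]$ containing $r$. Reset $W=U\setminus U'$, and let $\partial W$ consist of the vertices of $W$ adjacent to $U'$. The new $W$ is sparse, since $W\supseteq S$ and $\delta_UW\subseteq\delta_US$. Each new $U'$ contains the previous $U'$ and the previous $\partial W$, so the loop stops within $n$ steps.

When it stops, the components of $G[W]$ become pieces, each with its share of $\partial W$, and we remove $W$ from $U$. Each share is nonempty because $G[U]$ was connected. What remains of $U$ is either empty or the connected set $U'$.

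Property 1 follows by contracting $U'$. For the last piece, the added vertex is pendant.

Let $b$ be the total weight between pieces. Summing the sparsity inequalities over all rounds but the last gives $(k-1)b\le\mu(V)+b$. This proves property 2.

At the end of a round, a set $S\subseteq W\setminus\partial W$ is not sparse and has $\delta_US=\delta_WS$. This gives the first inequality in (2). Now replace $x^*$ by $g$ on $S$. In the resulting labeling, the terms involving $S$ cost at most $\mu(S)+w(\delta_VS)$. By optimality they cost no more than this under $x^*$. A violated edge costs at least $w_e/\Phi$, which gives the second inequality. ∎

### 3.3 Regions and skeletons

A *region* $H$ is obtained from some $W^+$ as follows. Choose a nonempty $X\subseteq W$ with $G[X]$ connected. Perform contractions and deletions outside $X$, losing no edge incident to $X$, so that between $1$ and $M$ vertices remain outside $X$, each adjacent to $X$. These vertices are the *markers*. The graph $H$ is connected and planar.

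Let $\partial X$ be the set of vertices of $X$ adjacent to a marker. Every $S\subseteq X\setminus\partial X$ avoids $\partial W$ and has $\delta_WS=\delta_XS$, so (2) applies to it.

**Definition 2.** Let $H$ be a region and $A>0$. A *skeleton* for $(H,A)$ consists of sets $Q,F\subseteq X$ and a family of *zones*, with the following properties.

- **(S1)** $Q$ is the vertex set of at most $q$ disjoint paths in $G[X]$. The set $F$ avoids $Q\cup\partial X$, induces at most $q$ components, and has $w(\delta_XF)\le\eta A/K$.
- **(S2)** Each component of $G[X\setminus(Q\cup F)]$ has at most $|X|/2$ vertices and is adjacent to at most $M/2+q$ markers.
- **(S3)** The zones are disjoint subsets of $X\setminus(F\cup\partial X)$. Each zone $Z$ meets $Q$ and has at most $|X|/\sigma$ vertices, and $H-Z$ has at most $2q$ components. Moreover, $\sum_Zw(\delta_XZ)=O(\sigma A)$.
- **(S4)** The paths are divided into $O(R\sigma)$ disjoint subpaths, called *segments*. Each segment either lies in one zone or avoids all zones. In the latter case it is *bare*.

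A skeleton is *good* if its paths contain fewer than $J$ violated edges and its bare segments contain none.

**Lemma 4.** *Given $(H,A)$, in time $(N\sigma R)^{O(1)}$ we can construct a distribution on skeletons such that, if $m^*(X)\le A$, a sample is good with probability at least $1/2$.*

*Proof.* Let $\Lambda$ consist of the vectors $\ell\in[0,1]^{E(G[X])}$ satisfying
$$m_\ell(X)\le A,\qquad m_\ell(S;X)\le K\,w(\delta_XS)\quad\text{for all }S\subseteq X\setminus\partial X.$$
It contains $0$. By (2), it also contains the restriction of $\ell^*$ when $m^*(X)\le A$. Separation is a minimum cut problem, because
$$K\,w(\delta_XS)-m_\ell(S;X)=\sum_{e\in\delta_XS}w_e\Big(K-\frac{\ell_e}2\Big)-\frac12\sum_{v\in S}m_\ell(\{v\};X).$$

Given $\ell\in\Lambda$, we will construct a skeleton with
$$\ell(\text{paths})/J+\ell(\text{bare segments})\le1/4. \tag{3}$$
Lemma 2 then gives a distribution for which the left side, evaluated at $\ell^*$, has expectation at most $1/2$. With probability at least $1/2$ it is less than $1$, and the skeleton is then good.

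*Depth.* Let $h(v)$ be the $\ell$-distance from $\partial X$ to $v$ in $G[X]$. For $\rho\ge0$ put
$$S_\rho=\{v:h(v)>\rho\},\qquad f(\rho)=w(\delta_XS_\rho),\qquad I(\rho)=\int_\rho^\infty f .$$
An edge contributes at most $w_e\ell_e$ to $I(\rho)$, and contributes only if it meets $S_\rho$. Therefore $I(0)\le A$ and
$$I(\rho)\le m_\ell(S_\rho;X)\le Kf(\rho).$$
Since $I'=-f$ almost everywhere, $I(\rho)\le Ae^{-\rho/K}$. We can thus choose $\rho^*\in[R,R+1]$ with $f(\rho^*)\le I(R)\le\eta A/K$.

*Paths.* In $H$, contract each component of $G[S_{\rho^*}]$ to a *deep vertex*. Form a spanning forest rooted at the markers. Attach each vertex of $\partial X$ to an adjacent marker, attach the other uncontracted vertices by a shortest-path forest from $\partial X$, and attach each deep vertex as a leaf.

Apply Lemma 1 twice. The first weighting counts the vertices of $X$ that each vertex represents, and the second counts markers. Let $\bar Q\subseteq V(H)$ be the union of the resulting rooted paths, with deep vertices expanded. Set $F=\bar Q\cap S_{\rho^*}$ and $Q=(\bar Q\cap X)\setminus F$. Deleting shared prefixes partitions $Q$ into at most $q$ paths, each of length at most $R+1$. Properties (S1) and (S2) hold, and $\ell(\text{paths})/J\le1/8$.

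*Slabs.* Put $1/\lambda=16q(\sigma+M+1)$. In each interval $[(j-1)\lambda,j\lambda)$ with $1\le j\le(R+1)/\lambda$, choose a threshold that minimizes $f$. Keep the thresholds below $\rho^*$, and add $\rho^*$ itself. They divide $X\setminus S_{\rho^*}$, according to $h$, into $O(R\sigma)$ *slabs*. The first slab contains $\partial X$, and $h$ varies by at most $2\lambda$ on each slab. The boundary weights of the slabs sum to at most $2(A/\lambda+A)=O(\sigma A)$.

The segments are the nonempty intersections of paths with slabs. Along a path, $h$ increases by exactly $\ell_e$ across each edge $e$. Hence each segment is a subpath of length at most $2\lambda$.

*Zones.* For each slab meeting $Q$, define its *core* $Z^\circ$ as the union of those components of the slab that meet $Q$. A *pocket* of this core is a component of $H-Z^\circ$ disjoint from $\bar Q$. Let $Z$ be the union of the core and its pockets.

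These sets are disjoint. A pocket cannot meet another core, since it would then contain a whole component of that core, and hence a vertex of $Q$. If pockets of two different cores met, each would therefore contain the other. All neighbors of this common pocket would lie in both cores. This is impossible, because $H$ is connected and the cores are disjoint.

Discard $Z$ if it comes from the first slab, contains a marker, or has more than $|X|/\sigma$ vertices of $X$. At most $\sigma+M+1$ sets are discarded, and the rest are the zones. The bare segments are those in the slabs of discarded sets. Their total length is at most $2\lambda q(\sigma+M+1)=1/8$. This proves (S4) and (3).

It remains to finish (S3). A zone $Z$ avoids $F$ by construction. It avoids $\partial X$ because its core is not in the first slab, and a pocket meeting $\partial X$ would contain a marker. Every edge leaving $Z$ starts in its core and leaves its slab, which gives the bound on boundary weights. Finally, removing $Z$ breaks each rooted path into at most two connected parts. Every component of $H-Z$ meets $\bar Q$, so there are at most $2q$ components. ∎

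### 3.4 Collars

We cannot afford to record the exact position of a violated edge on a path. Instead, within each zone, we detach a neighborhood of the paths and predict the labels on its boundary from labels on the paths.

A *collar* of a zone $Z$ is a set $C$ with $Q\cap Z\subseteq C\subseteq Z$ such that:

- every component of $G[C]$ meets $Q$;
- no component of $H-C$ is contained in $Z$;
- $w(\delta_XC)\le3\sigma\,w(\delta_XZ)/\eta$.

A collar also specifies, for every $e\in\delta_XC$, a path $P_e$ in $G[C]$ from a vertex $p_e\in Q$ to the end of $e$ in $C$.

**Lemma 5.** *For each zone $Z$, in time polynomial in $N$ and $\log\sigma$, we can construct a distribution on collars such that every $\ell\ge0$ satisfies*
$$\mathbb E\sum_{e\in\delta_XC}w_e\,\ell(P_e)\le\gamma\,\mathbb E\,m_\ell(C;Z)+4\eta\,m_\ell(Z).$$

*Proof.* By Lemma 2 and homogeneity, it suffices to do the following. Given $\ell\ge0$ on $G[Z]$ with $m_\ell(Z)\le1$, find a collar with
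$$\sum_{e\in\delta_XC}w_e\,\ell(P_e)-\gamma\,m_\ell(C;Z)\le2\eta. \tag{4}$$

Let $b=w(\delta_XZ)$. It is positive because $G[X]$ is connected and $Z\ne X$. Let $B_\rho$ be the closed ball of radius $\rho$ around $Q\cap Z$ in $G[Z]$, and put
$$f(\rho)=w(\delta_ZB_\rho),\qquad \mathrm{vol}(\rho)=\eta+\int_0^\rho f\ \le\ \eta+m_\ell(B_\rho;Z)\ \le\ 2.$$
Set $\rho_1=\eta/b$ and $\rho_0=\rho_1/\sigma$. Then
$$\int_{\rho_0}^{\rho_1}\frac{f(\rho)}{\mathrm{vol}(\rho)}\,d\rho\le\ln\frac2\eta=\int_{\rho_0}^{\rho_1}\frac\gamma\rho\,d\rho .$$
So some $\rho\in[\rho_0,\rho_1]$ satisfies $\rho f(\rho)\le\gamma\,\mathrm{vol}(\rho)$. Since $f$ is a step function and $\gamma\le1$, we can find one among $\rho_0$ and the breakpoints of $f$.

Let $C$ be $B_\rho$ together with all components of $H-B_\rho$ that are contained in $Z$. The first two collar properties hold. Also $\delta_XC\subseteq\delta_XB_\rho$, so
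$$w(\delta_XC)\le f(\rho)+b\le2/\rho_0+b\le3\sigma b/\eta .$$
Take each $P_e$ to be a shortest path from $Q\cap Z$. Then
$$\sum_{e\in\delta_XC}w_e\,\ell(P_e)\le\rho f(\rho)+\rho b\le\gamma\,m_\ell(C;Z)+2\eta,$$
which is (4). ∎

The factor $\gamma$ is too large to pay at every level of a recursion of depth $\log n$. However, it is charged only to edges that touch the chosen collar, and a collar is $\sigma$ times smaller than $X$. A vertex can therefore lie in a collar at only $\log n/\log\sigma$ levels.

## 4 EPTAS for Matching Energies on Planar Graphs

### 4.1 Splits and codes

A *split* of $(H,A)$ is a skeleton sampled by Lemma 4, followed by a collar for each zone sampled by Lemma 5. Let $D$ be the union of $Q$, $F$ and the collars. The split partitions $X$ into:

- *fixed vertices*, which are those of $F$ and of the bare segments;
- *inner children*, the components of the individual collars;
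- *outer children*, the components of $G[X\setminus D]$.

Every child has at most $|X|/2$ vertices, and every inner child has at most $|X|/\sigma$. An edge of $G[X]$ is *cut* by the split unless it lies inside a child.

Each child $Y$ becomes a region as follows.

If $Y$ is outer, contract the components of $G[D]$ to new markers. There are at most $2q$ of them, since each contains one of the paths or a component of $G[F]$. Retain only $Y$ and the old and new markers adjacent to it. By (S2), at most $M/2+3q\le M$ markers remain.

If $Y$ is a component of a collar $C\subseteq Z$, contract each component of $H-Y$ to a new marker. Each such component contains a neighbor of $Y$, which lies outside $C$. It therefore contains a component of $H-C$, and hence a component of $H-Z$. By (S3) there are at most $2q$ markers. Moreover, $Y$ is adjacent to no old marker.

Call the split the *owner* of the markers it creates. By induction, all edges between a region's vertex set and any one marker were cut by that marker's owner. The only exception is the added vertex of $W^+$, whose edges carry no cost. Thus every region has at most $M$ owners.

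For each cut edge $e$ we designate an end $u_e$. If $e$ has a fixed end, we choose one. Otherwise $e$ leaves some collar. We then choose such a collar, take $u_e$ in it, and use its path $P_e$ from $p_e$ to $u_e$. The *load* of a vertex $p\in Q$ is the total weight of the edges of this second kind with $p_e=p$. By (S3) and the definition of a collar, the total load is $O(\sigma^2A/\eta)$.

Divide each segment greedily into subpaths, called *blocks*, each of which is a single vertex or has load at most $\eta A/J$. Two consecutive blocks of a segment have combined load above $\eta A/J$. The number of blocks is therefore
$$\beta=O(J\sigma^2/\eta^2).$$

A *code* for the split is a labeling $y$ of $Q$ such that $y_v=\pi_{uv}(y_u)$ on all path edges $uv$, with at most $J$ exceptions, each of which joins two blocks. There are at most
$$L^q(1+\beta L)^J \tag{5}$$
codes. A code labels the fixed vertices, by $g$ on $F$ and by $y$ on the bare segments. It also gives each cut edge a *prediction* $\alpha_e$ for the label of $u_e$. If $u_e$ is fixed, $\alpha_e$ is its label. Otherwise $\alpha_e=\pi_{P_e}(y_{p_e})$.

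For a cut edge $e=uv$ with $u=u_e$, we replace $c_{uv}$ by
$$\tilde c_{uv}(x_u,x_v)=w_e[x_u\ne\alpha_e]+c_{uv}(\alpha_e,x_v).$$
This is a sum of two unary terms, and it satisfies
$$c_{uv}(x_u,x_v)\le\tilde c_{uv}(x_u,x_v)\le c_{uv}(x_u,x_v)+2w_e[x_u\ne\alpha_e]. \tag{6}$$

### 4.2 The algorithm

We cannot recognize a good skeleton or compute $m^*(X)$. Each region therefore tries several values of $A$ and several samples, under a budget shared along each branch of the recursion. Put $s_0=\lceil\log_{4/3}(8n^2)\rceil$ and $t_0=s_0+\lceil\log n\rceil$.

> 1. Compute the pieces of Lemma 3, and ignore the edges between them.
> 2. For each piece, start with the region $W^+$, with bound $A_0$ and budget $t_0$.
> 3. At a region $H$ with bound $A'$ and budget $t$, consider all integers $i\ge0$ and $j\ge1$ with $i+j\le t$. For each pair, sample an independent split of $(H,2^{-i}A')$. Recurse on its children with bound $2^{-i}A'$ and budget $t-i-j$.
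> 4. Working upwards, compute a value for each region and each choice of codes for its owners. This value is the minimum, over the region's splits and their codes, of the cost of the fixed vertices plus the values of the children. The cost of a fixed vertex includes its unary terms from the functions $\tilde c$. An empty minimum is $+\infty$.
> 5. Trace back a minimizing choice in each piece and return the resulting labeling. If some piece has infinite value, return $g$.

Step 4 is well defined. Every edge of the piece at a fixed vertex is cut by the current split or by an owner. The owners of a child are among the current split and the owners of its parent region.

*Proof of Proposition 1.* We begin with the running time. A split whose region contains a given vertex is determined by the sequence of pairs $(i,j)$ leading to it. Encode each pair as the word $\mathtt a^i\mathtt b^{j-1}\mathtt c$. This shows that there are at most $3^{t_0+1}$ such sequences, and hence $n^{O(1)}$ splits in all.

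At each split, step 4 enumerates at most $M+1$ codes. We have $J=O(\kappa\log z)$ and $\log\beta=O(\sqrt{z\log z})$. By (5) and Lemmas 4 and 5, the running time is
$$2^{O(\kappa\sqrt z\,\log^{3/2}z\ +\ \kappa\log L\log z)}\,N^{O(1)}.$$
Write $z=\kappa\tau$ with $\tau=1+\log n$. With $u=\max(\kappa^4,\tau)$, the first term of the exponent is
$$O(u^{7/8}\log^{3/2}u)=O(\kappa^4+\tau).$$
With $a=\kappa\log L$, the second term is
$$a\log(\kappa a)+a\log(\tau/a)\le2a\log a+\tau.$$
These estimates give the bound of Theorem 1.

We turn to the energy. Suppose we choose, from the top down, a split and a code in every region reached. This determines a labeling. Its value in the dynamic program is its energy within the pieces, with each edge table replaced by $\tilde c$. By (6) and Lemma 3, the returned labeling has energy at most this value plus $2\varepsilon\mathcal E(g)$. It remains to exhibit a choice of small value.

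*Choosing the splits.* For now, imagine that the budget is unlimited. At a region with vertex set $X$, choose $i$ so that $A$ is the smallest number of the form $2^{-s}A_0$, with $s\ge0$ an integer, that is at least $\max(m^*(X),A_0/n)$. This is possible because $m^*$ does not increase from a region to a child. Then choose the least $j$ whose skeleton is good. This choice does not depend on the collars of that split, so they retain the distribution of Lemma 5.

The chosen splits form at most $1+\log n$ levels. The vertex sets on one level are disjoint, and each has $A\le2m^*(X)+2A_0/n$. Summing over the chosen splits gives
$$\sum A\le4A_0(1+\log n). \tag{7}$$

Consider the chosen splits whose regions contain a given vertex. Their indices $i$ sum to at most $\log n$. By Lemma 4, conditionally on the earlier choices, each index $j$ satisfies
$$\mathbb E\,(4/3)^j\le\sum_{s\ge1}2^{-s}(4/3)^s=2.$$
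Hence the indices $j$ sum to more than $s_0$ with probability at most $2n(3/4)^{s_0}\le1/(4n)$. By a union bound over the vertices, with probability at least $3/4$ all chosen splits fit within the actual budget.

*Choosing the codes.* At a chosen split, let $y$ agree with $x^*$ at the first vertex of each block, and extend it through the block by the permutations $\pi$. An exception between consecutive blocks requires a violated edge between their first vertices. Since the skeleton is good, $y$ is a code.

Furthermore, $y$ agrees with $x^*$ on every block that contains no violated edge. This includes all single-vertex blocks and all bare segments. The vertices where $y$ and $x^*$ differ thus lie in fewer than $J$ blocks of load at most $\eta A/J$ each. Their total load is at most $\eta A$.

These codes produce the labeling $\hat x$ that equals $g$ on the sets $F$ of the chosen splits and equals $x^*$ elsewhere. By (2) and (S1),
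$$\mathcal E(\hat x)\le\mathrm{OPT}+\sum\big(\mu(F)+w(\delta_VF)\big)\le\mathrm{OPT}+\eta\sum A. \tag{8}$$

*Wrong predictions.* A prediction at a fixed end is correct. Suppose instead that $u_e$ lies in a collar. Then $u_e$ belongs to $\partial Y$ in every descendant region $Y$ that contains it. It is therefore never placed in a set $F$, and $\hat x_{u_e}=x^*_{u_e}$. The prediction can be wrong only if $y_{p_e}\ne x^*_{p_e}$ or if $P_e$ contains a violated edge. So the wrong predictions at one split have total weight at most
$$\eta A+\sum_C\sum_{e\in\delta_XC}w_e\,\ell^*(P_e).$$
By (6) and (8), the value of our choice is at most $\mathrm{OPT}+\Delta$, where
$$\Delta=\sum_{\text{chosen splits}}\Big(3\eta A+2\sum_C\sum_{e\in\delta_XC}w_e\,\ell^*(P_e)\Big)\ge0 .$$

The zones of a split are disjoint, so $\sum_Zm^*(Z)\le A$. Lemma 5 now gives
$$\mathbb E\Delta\le11\eta\,\mathbb E\sum A+2\gamma\,\mathbb E\sum_Cm^*(C;Z),$$
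where the last sum runs over all collars of chosen splits. An edge is counted in that sum only when one of its ends passes to an inner child. This happens to any one vertex at most $\log n/\log\sigma$ times. The sum is therefore at most $2A_0\log n/\log\sigma$. Using (7) and (1),
$$\mathbb E\Delta\le44\eta(1+\log n)A_0+4\gamma\frac{\log n}{\log\sigma}A_0\le48\,\varepsilon\,\mathcal E(g).$$

By Markov's inequality, $\Delta\le192\,\varepsilon\,\mathcal E(g)$ with probability at least $3/4$. With probability at least $1/2$, this holds and the chosen splits also fit within the budget. The returned energy is then at most $\mathrm{OPT}+194\,\varepsilon\,\mathcal E(g)$. ∎

*Proof of Theorem 1.* We may assume that $1/\varepsilon$ is an integer. Start from any labeling $g$. Apply Proposition 1 repeatedly with precision $\varepsilon/800$, each time keeping the better of the old and new labelings.

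Suppose $\mathcal E(g)>(1+\varepsilon)\mathrm{OPT}$. Then the gap $\mathcal E(g)-\mathrm{OPT}$ is at least $\varepsilon\mathcal E(g)/2$. With probability at least $1/2$, the next application leaves a gap of at most $\varepsilon\mathcal E(g)/4$, and so halves it. The gap is an integer and is initially $2^{O(N)}$. By a Chernoff bound, $O(N)$ applications suffice with probability at least $1-2^{-N}$. ∎

Corollary 1 follows after deleting edges of weight zero. The Potts, Ising and Unique Games instances have $\Phi=1$. In the remaining case, $\Phi$ depends only on the table $d$.

## 5 Discussion & Conclusions

For fixed $L$ and $\Phi$, planar $\Phi$-matching energies can be minimized to any relative precision in randomized polynomial time, with an exponent that does not depend on the precision. Theorem 2 shows that some restriction on $L$ is necessary. The exponent is large, and we make no claim that the algorithm is practical.

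Several questions remain. Can the two uses of the ellipsoid method be replaced by flow computations, giving almost-linear time? Can the scheme be derandomized, or extended to minor-free graphs? Our theorem also does not cover all two-label energies, since the table of a Boolean clause has two zeros in one row, and its running time depends on the aspect ratio of a label metric. It would be interesting to remove either restriction.

## A Elided Proofs

*Proof of Theorem 2.* We follow Marx's method of reduction from grid tiling [19]. An instance of Grid Tiling with $\le$ gives nonempty sets $S_{ij}\subseteq[m]^2$ for $i,j\in[r]$. It asks for pairs $(a_{ij},b_{ij})\in S_{ij}$ with $a_{ij}\le a_{i+1,j}$ and $b_{ij}\le b_{i,j+1}$. This problem is W[1]-hard with parameter $r$. Under the Exponential Time Hypothesis it has no algorithm with running time $f(r)m^{o(r)}$ [12, Chapter 14].

Create a label $(i,j,s)$ for each $s\in S_{ij}$. For each cell, create a vertex $v_{ij}$ at which only the labels of that cell are *allowed*. Join the vertices of neighboring cells by paths with $m$ internal vertices. The resulting graph is a subdivided grid. Give every edge the unit Potts table.

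On the path from $v_{ij}$ to $v_{i+1,j}$, allow the following labels at the $p$-th internal vertex:

- $(i,j,(a,b))$ when $p\le m-a$;
- $(i+1,j,(a',b'))$ when $p>m-a'$.

Treat the path from $v_{ij}$ to $v_{i,j+1}$ in the same way, using second coordinates. Allowed labels have unary cost $0$, and all others have cost $2r^2$.

A labeling of energy below $2r^2$ uses only allowed labels. It therefore changes label at least once on each of the $2r(r-1)$ paths. Given the labels of its ends, the path from $v_{ij}$ to $v_{i+1,j}$ can be labeled with exactly one change if and only if some $p$ satisfies $m-a'\le p\le m-a$. This is the condition $a\le a'$. The other paths behave in the same way.

Hence the optimum is $2r(r-1)$ if the tiling instance has a solution, and is at least $2r(r-1)+1$ otherwise. An approximation with $\varepsilon=1/(2r^2)$ distinguishes these cases. The instance has size polynomial in $r$ and $m$, so both lower bounds follow. ∎
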